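\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setlist[itemize]{nosep,leftmargin=18pt}
\setlist[enumerate]{nosep,leftmargin=32pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathbb K}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\MM}[1]{\langle #1\rangle}
\newcommand{\px}{\mathsf x}
\newcommand{\py}{\mathsf y}
\newcommand{\pz}{\mathsf z}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\rank}{rank}

\title{The Hopcroft--Kerr bound for
\texorpdfstring{$\langle 3,2,m\rangle$}{(3,2,m)} matrix multiplication
is not tight for large \texorpdfstring{$m$}{m}}
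\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopcroft and Kerr showed in 1971 that $5m$ multiplications suffice for the
product of a $3\times2$ matrix and a $2\times m$ matrix when $m\geq3$. We show
that there is no field over which this count is optimal for all $m$. Over every
field with at least three elements, $\lceil 69m/14\rceil$ multiplications suffice
for all $m\geq3$. Over $\Ftwo$, the format $\MM{3,2,17}$ needs at most $84$. The
algorithms glue copies of Strassen's algorithm along a plane configuration of
points and lines, which in the first case is the Pappus configuration. We also
prove that, over any field, the rank of $\MM{3,2,m}$ equals $5m$ for
$3\leq m\leq8$ and is at least $(24m+6)/5$ for $m\geq11$. Consequently, over
every field other than $\Ftwo$, the tensors $\MM{3,2,14}$ and $\MM{3,2,15}$ have
ranks exactly $69$ and $74$.
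\end{abstract}

\section{Introduction}

Fix a field $\K$ and an integer $m\geq1$. The rank $R_{\K}(\MM{3,2,m})$ is the
least $r$ for which there are linear forms $\alpha_i$ on $\K^{3\times2}$, linear
forms $\beta_i$ on $\K^{2\times m}$, and matrices $C_i\in\K^{3\times m}$ with
\begin{equation}\label{eq:algorithm}
 AB=\sum_{i=1}^{r}\alpha_i(A)\beta_i(B)C_i,
 \qquad\forall A\in\K^{3\times2},\quad\forall B\in\K^{2\times m}.
\end{equation}
Such an identity is called a bilinear algorithm of length $r$.

For $m\geq n\geq3$, \citet{hopcroft1971} gave an algorithm of length
$\lceil(3n+1)m/2\rceil$ for $\MM{n,2,m}$. In particular, over every field,
\begin{equation}\label{eq:HK}
 R_{\K}(\MM{3,2,m})\leq5m\qquad\text{for }m\geq3.
\end{equation}
Their bound $\lceil7m/2\rceil$ for $n=2$ is optimal over every field
\citep{shitov2026}. Their bound for $n=4$ can be improved: \citet{novikov2025}
reduced it from $33$ to $32$ for $\MM{4,2,5}$ in characteristic zero. To our
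knowledge, the intermediate case~\eqref{eq:HK} has not been improved for any $m$
or any field. The catalogue of \citet{sedoglavic} lists $70$ for $m=14$ and $85$
for $m=17$, and the computer search of \citet{perminov2026}, which covers all
formats up to $\MM{16,16,16}$, reports no improvement in this family.

Recent lower bounds have approached~\eqref{eq:HK}. Extending Shitov's method,
\citet{yang2026} proved $R_{\K}(\MM{3,2,m})\geq24m/5$. \citet{tsyganov2026} made
this inequality strict, which settles $m=5$. A later version of Yang's paper
obtains $(24m+2)/5$ for $m\geq3$, so \eqref{eq:HK} is an equality for
$3\leq m\leq6$. These results lead to the question whether it is an equality for
all $m\geq3$. In this paper we show that the answer is negative over every field.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
Let $\K$ be a field with at least three elements, and let $m\geq3$. Then
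\[
 R_{\K}(\MM{3,2,m})\leq\left\lceil\frac{69m}{14}\right\rceil
 =5m-\left\lfloor\frac{m}{14}\right\rfloor.
\]
Over the remaining field, $R_{\Ftwo}(\MM{3,2,17})\leq84$.
\end{restatable}

Our second result limits the number of multiplications that can be saved.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Let $\K$ be any field. Then
\[
 R_{\K}(\MM{3,2,m})=5m\quad\text{for }3\leq m\leq8,
 \qquad
 R_{\K}(\MM{3,2,m})\geq\frac{24m+6}{5}\quad\text{for }m\geq11.
\]
\end{restatable}

After rounding, the two theorems meet at $m=14$ and $m=15$.

\begin{corollary}
Let $\K$ be a field with at least three elements. Then
\[
 R_{\K}(\MM{3,2,14})=69,\qquad R_{\K}(\MM{3,2,15})=74.
\]
\end{corollary}

Rank is subadditive in $m$, so $R_{\K}(\MM{3,2,m})/m$ has a limit. By
Theorem~\ref{thm:upper} this limit is at most $69/14$ if $\K\neq\Ftwo$ and at
most $84/17$ if $\K=\Ftwo$. Thus \eqref{eq:HK} is not even asymptotically tight.
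We do not determine the limit. We also leave open the first $m$ at which the rank
drops below $5m$. It lies between $9$ and $14$, or between $9$ and $17$ if
$\K=\Ftwo$.

\paragraph{Notation.}
The standard bases of $\K^3$ and $\K^r$ are $e_1,e_2,e_3$ and
$\varepsilon_1,\ldots,\varepsilon_r$. For a subspace $U\subseteq\K^3$, we put
$U^\perp=\{w\in\K^3:u^\top w=0\text{ for all }u\in U\}$. The support of a vector
is the set of its nonzero positions.

\section{Preliminary lemmas}

Lemmas~\ref{lem:strassen}--\ref{lem:pappus} are used for
Theorem~\ref{thm:upper}, and Lemmas~\ref{lem:normalization}--\ref{lem:persistent}
for Theorem~\ref{thm:lower}. The two groups are independent of each other.

\subsection{Gluing copies of Strassen's algorithm}

For a row $a=(a_1,a_2)$ and a column $b=(b_1,b_2)^\top$, define
\[
 \begin{aligned}
 \lambda_1(a,b)&=(a_1+a_2)b_1,&\qquad \mu_1(a,b)&=a_2(b_2-b_1),\\
 \lambda_2(a,b)&=a_1(b_1-b_2),&\qquad \mu_2(a,b)&=(a_1+a_2)b_2,\\
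 \lambda_3(a,b)&=a_1b_1,&\qquad \mu_3(a,b)&=a_2b_2.
 \end{aligned}
\]
Then $ab=\lambda_c(a,b)+\mu_c(a,b)$ for each $c\in\{1,2,3\}$. We call $c$ the
\emph{color} of this way of computing $ab$.

\begin{lemma}[Strassen's identity]\label{lem:strassen}
Let $a,a'$ be rows and $b,b'$ columns of length two. Each of $ab$, $ab'$, $a'b$,
$a'b'$ is a fixed linear combination of the six products
\[
 \lambda_1(a,b),\ \ \mu_1(a,b),\ \ \lambda_2(a',b'),\ \ \mu_2(a',b'),\ \
 \lambda_3(a+a',b+b'),\ \ \mu_3(a+a',b+b')
\]
and the seventh product $(a_2-a_1')(b_1+b_2')$.
\end{lemma}

\begin{proof}
Expanding the right-hand side shows that
\[
 ab'=(a_2-a_1')(b_1+b_2')-\lambda_1(a,b)-\lambda_2(a',b')+\lambda_3(a+a',b+b').
\]
The six products give $ab$, $a'b'$, and $(a+a')(b+b')$, so $a'b$ follows by
subtraction.
\end{proof}

We now describe how many copies of this identity can share their first six
products. A \emph{diagram} over $\K$ consists of the following data.
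\begin{itemize}
\item A set of $\nu$ \emph{points}. Each point $p$ has a color in $\{1,2,3\}$ and
a vector $u_p\in\K^3$.
\item A list of $\tau$ \emph{triples}. Each triple $\ell$ contains one point of
each color. Its three vectors are pairwise independent and span a
two-dimensional space $U_\ell$, the \emph{plane} of $\ell$. Each triple has a
\emph{label} $(g_{\ell1},g_{\ell2})\in\K^2$. The same three points may be listed
several times, and these copies count as different triples. A \emph{flag} is a
pair $(p,\ell)$ with $p\in\ell$.
\item A set of $\kappa$ \emph{ties}. A tie is a pair of flags
$(p,\ell),(p,\ell')$ at the same point.
\end{itemize}
A \emph{flow} is a scalar-valued or vector-valued function $w$ on the flags such
that
\begin{align}
 \sum_{p\in\ell}w(p,\ell)&=0
   &&\text{for every triple }\ell,\label{eq:flow-triple}\\
 \sum_{\ell\ni p}g_{\ell j}\,w(p,\ell)&=0
   &&\text{for every point }p\text{ and }j=1,2,\label{eq:flow-point}\\
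 w(p,\ell)&=w(p,\ell')
   &&\text{for every tie.}\label{eq:flow-tie}
\end{align}
A \emph{stress} is a $\K^3$-valued flow with $w(p,\ell)\in U_\ell^\perp$ for
every flag.

\begin{lemma}[Gluing]\label{lem:gluing}
Suppose that a diagram has no nonzero stress and that its $2\nu+\kappa$
equations \eqref{eq:flow-point} and~\eqref{eq:flow-tie} are linearly
independent. If $m=2\tau-2\nu-\kappa+2$ is positive, then
\[
 R_{\K}(\MM{3,2,m})\leq7\tau-4\nu-2\kappa.
\]
\end{lemma}

\begin{remark}
Lemma~\ref{lem:strassen} is the algorithm of \citet{strassen1969}. The idea of
computing inner products in three different ways and reusing their terms in
several $2\times2$ blocks is due to \citet{hopcroft1971}. The language of
stresses is borrowed from the rigidity theory of incidence structures; see
\citet{whiteley1989}.
\end{remark}

\begin{proof}
There are $3\tau$ flags. For each $j$, the sum of the
equations~\eqref{eq:flow-point} over all points follows
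from~\eqref{eq:flow-triple}. Hence the two equations~\eqref{eq:flow-point} at
one point are redundant, and the scalar flows form a space of dimension at least
$3\tau-\tau-(2\nu-2)-\kappa=m$. Choose linearly independent scalar flows
$\varphi_1,\ldots,\varphi_m$ and set
\[
 v(p,\ell)=\bigl(\varphi_1(p,\ell),\ldots,\varphi_m(p,\ell)\bigr)^\top\in\K^m,
 \qquad V_p=\Span\{v(p,\ell):\ell\ni p\}.
\]
The equations \eqref{eq:flow-point} and~\eqref{eq:flow-tie} at $p$ are
independent linear relations among the vectors spanning $V_p$. Therefore
$\sum_p\dim V_p\leq3\tau-2\nu-\kappa$.

For each point $p$, of color $c$, and each $v$ in a basis of $V_p$, compute
\[
 \lambda_c(u_p^\top A,Bv),\qquad\mu_c(u_p^\top A,Bv).
\]
By linearity, these expressions are then available for all $v\in V_p$. Next let
$\ell=\{p_1,p_2,p_3\}$ be a triple, where $p_c$ has color $c$. Write
$u_{p_3}=\eta_1u_{p_1}+\eta_2u_{p_2}$ with $\eta_1\eta_2\neq0$, and put
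\[
 a=\eta_1u_{p_1}^\top A,\qquad a'=\eta_2u_{p_2}^\top A,\qquad
 b=Bv(p_1,\ell),\qquad b'=Bv(p_2,\ell).
\]
Then $a+a'=u_{p_3}^\top A$, and $b+b'=-Bv(p_3,\ell)$ by~\eqref{eq:flow-triple}.
So the first six products of Lemma~\ref{lem:strassen} are already available. One
further multiplication yields
\begin{equation}\label{eq:outputs}
 u^\top(AB)\,v(p,\ell)\qquad\text{for all }u\in U_\ell\text{ and }p\in\ell.
\end{equation}
In total we have used at most
$2(3\tau-2\nu-\kappa)+\tau=7\tau-4\nu-2\kappa$ multiplications.

It remains to see that the linear forms $C\mapsto u^\top Cv(p,\ell)$ occurring
in~\eqref{eq:outputs} span the dual of $\K^{3\times m}$. If all of them vanish on
$C$, then $w(p,\ell)=Cv(p,\ell)$ is a stress, so $w=0$. Since
$\varphi_1,\ldots,\varphi_m$ are independent, $C=0$.
\end{proof}

Suppose that $\K$ contains distinct elements $\theta_1,\theta_2,\theta_3$. The
\emph{Pappus configuration} has nine points $\px_i,\py_i,\pz_i$, $1\leq i\leq3$.
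The color of a point is its index, and the vectors are
\[
 u_{\px_i}=(\theta_i,1,0)^\top,\qquad
 u_{\py_i}=(\theta_i,0,1)^\top,\qquad
 u_{\pz_i}=(\theta_1+\theta_2+\theta_3-\theta_i,\,1,\,1)^\top.
\]
It has nine \emph{lines}, listed below with a normal vector of each plane. Here
$(i,j,k)$ runs over the permutations of $(1,2,3)$.
\[
 \begin{array}{c|cccc}
 \text{line}&L_{\px}&L_{\py}&L_{\pz}&L_{ijk}\\\hline
 \text{points}&\px_1,\px_2,\px_3&\py_1,\py_2,\py_3&\pz_1,\pz_2,\pz_3
   &\px_i,\py_j,\pz_k\\
 \text{normal}&(0,0,1)&(0,1,0)&(0,1,-1)&(-1,\theta_i,\theta_j)
 \end{array}
\]
Every line meets the requirements for a triple, and the nine planes are
distinct. Every point lies on three lines, and two points of different colors
lie on exactly one common line.

An \emph{equilibrium} assigns a vector $w(p,L)\in U_L^\perp$ to each incident
pair $p\in L$ so that the vectors sum to zero along every line and at every
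point. It \emph{vanishes on $L$} if $w(p,L)=0$ for all $p\in L$, and it
\emph{vanishes at $p$} if $w(p,L)=0$ for all $L\ni p$.

\begin{lemma}[Equilibria of the Pappus configuration]\label{lem:pappus}
Let $w$ be an equilibrium.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $w(p,L)=0$ for one line $L\ni p$, then $w$ vanishes at $p$.
\item If $w$ vanishes on a line and at a point outside that line, then $w=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The other two vectors at $p$ sum to zero and lie in distinct
one-dimensional spaces. Hence both are zero.

(b) Let $\Omega$ be the set of points at which $w$ vanishes. By (a), a line with
two points in $\Omega$ lies entirely in $\Omega$. Also by (a), $\Omega$ contains
a line and a further point. The lines through a point of $\Omega$ match up the
points of $\Omega$ of the other two colors. So $\Omega$ has the same number of
points of each color, and this number is $2$ or $3$. Suppose it is $2$. Join the
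missing point of color $1$ to the two points of $\Omega$ of color $2$. The third
points of these two lines are distinct, and neither is in $\Omega$. This is
impossible, because only one point of color $3$ is missing. Thus $\Omega$
contains all nine points.
\end{proof}

\subsection{The structure of a shortest algorithm}\label{sec:structure}

In this subsection $\K$ is algebraically closed and \eqref{eq:algorithm} has
length $r=R_{\K}(\MM{3,2,m})$. Define $a_i,b_i\in\K^3$ by
$\alpha_i([x\ x'])=a_i^\top x+b_i^\top x'$, where $x,x'$ are the columns of the
argument. An index $i$ has \emph{rank two} if $a_i,b_i$ are linearly independent,
and \emph{rank one} otherwise. For $z\in\K$, let $M_z:\K^{3\times m}\to\K^r$ be
the linear map with
\[
 M_z(uv)=\left(\alpha_i([u\ \ zu])\,
 \beta_i\!\begin{pmatrix}-zv\\v\end{pmatrix}\right)_{i=1}^r,
 \qquad\forall u\in\K^3,\quad\forall v\in\K^{1\times m}.
\]
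Its entries are polynomials in $z$ of degree at most two.

\begin{lemma}[Normalization]\label{lem:normalization}
The algorithm can be chosen so that the following hold.
\begin{enumerate}[label=\textup{(N\arabic*)}]
\item The first coordinate of every $a_i$ is $1$.
\item $\dim\Span\{a_i:i\in G\}\geq\dim\Span\{a_i+zb_i:i\in G\}$ for every set $G$
of indices and every $z\in\K$.
\item $\rank M_0\geq\rank M_z$ for every $z\in\K$.
\item If $M_0(C_i)=0$, then $M_z(C_i)=0$ for every $z\in\K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=\left(\begin{smallmatrix}1&z_0\\0&1\end{smallmatrix}\right)$. Passing
to the forms $\alpha_i(A\Gamma)$ and $\beta_i(\Gamma^{-1}B)$
preserves~\eqref{eq:algorithm}. It replaces $a_i$ by $a_i+z_0b_i$ and $M_z$ by
$M_{z+z_0}$. Conditions (N2)--(N4) ask that finitely many polynomial matrices
attain their maximal rank at $z_0$. This holds for all but finitely many $z_0$.

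By minimality $\alpha_i\neq0$, so (N2) gives $a_i\neq0$. Choose an invertible
$\Lambda\in\K^{3\times3}$ with $a_i^\top\Lambda e_1\neq0$ for all $i$, and pass
to $\alpha_i(\Lambda A)$ and $\Lambda^{-1}C_i$. Rescaling $\alpha_i$ and
$\beta_i$ by reciprocal factors now gives (N1). Neither step affects (N2)--(N4).
\end{proof}

Fix such an algorithm. For $u\in\K^3$, define the diagonal matrices
\[
 D_u=\operatorname{diag}(a_i^\top u),\quad
 Z_u=\operatorname{diag}(b_i^\top u),\quad
 S=D_{e_2},\quad T=D_{e_3},\quad Z=Z_{e_1},\quad \Delta_u=Z_u-ZD_u.
\]
By (N1), $D_{e_1}=I$. If $i$ has rank one, then $b_i=Z_{ii}a_i$, and so
$(\Delta_u)_{ii}=0$. A subspace of $\K^r$ is \emph{invariant} if $S$ and $T$ map
it into itself.

Let $W:\K^r\to\K^{3\times m}$ send $\varepsilon_i$ to $C_i$. This map is
surjective by~\eqref{eq:algorithm}, so $H=\ker W$ has dimension $r-3m$. For
$v\in\K^{1\times m}$, put
\[
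 y_v=\left(\beta_i\!\begin{pmatrix}0\\v\end{pmatrix}\right)_{i=1}^r,
 \qquad
 Xy_v=\left(\beta_i\!\begin{pmatrix}v\\0\end{pmatrix}\right)_{i=1}^r.
\]
Since $W(Zy_v)=e_1v$, the map $v\mapsto y_v$ is injective. Its image $J$ has
dimension $m$, and $X:J\to\K^r$ is a well-defined linear map. We identify
$\K^{3\times m}$ with $\K^3\otimes J$ by writing $u\otimes y_v$ for $uv$. For all
$u\in\K^3$ and $y\in J$, identity~\eqref{eq:algorithm} gives
\begin{equation}\label{eq:table}
 W(D_uy)=W(Z_uXy)=0,\qquad W(D_uXy)=W(Z_uy)=u\otimes y.
\end{equation}
In this notation $M_z(u\otimes y)=(D_u+zZ_u)(y-zXy)$. Define another linear map
by $\Psi_z(u\otimes y)=Z_u(y-zXy)$. By~\eqref{eq:table},
\begin{equation}\label{eq:section}
 \operatorname{Im}M_z\subseteq H,\qquad W\Psi_z=\mathrm{id}.
\end{equation}
Finally, set
\[
 N_z=\ker M_z,\qquad N_*=\bigcap_{z\in\K}N_z.
\]

\begin{lemma}[Supports]\label{lem:supports}\leavevmode
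\begin{enumerate}[label=\textup{(\alph*)}]
\item For every nonzero $y\in J$, the vectors $y,Sy,Ty$ are linearly independent.
\item Let $i$ have rank two, and let $\pi_i$ be the projection of $\K^r$ onto
the coordinates $j$ with $a_j=a_i$. Then $\pi_i$ is a polynomial in $S,T$, and
$\varepsilon_i\in\pi_i(H)$.
\item For $z=0$ and for all but finitely many other $z$, the space $N_z$ is
contained in $\Span\{C_i:i\text{ has rank two}\}$.
\end{enumerate}
\end{lemma}

\begin{remark}
The spaces $H$ and $J$ go back to \citet{shitov2026} and \citet{yang2026}, and we
follow the notation of \citet{tsyganov2026}. Part (a) is a case of
\citet[Lemma~6]{yang2026}. The first step in the proof of (b) appears in the
proof of \citet[Lemma~1]{tsyganov2026}. Proofs are included to keep the paper
self-contained.
\end{remark}

\begin{proof}
(a) Let $y=y_v$. Taking $A=[u\ u]$ and $B=\binom0v$ in~\eqref{eq:algorithm} gives
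$uv=\sum_i\bigl((a_i+b_i)^\top u\bigr)y_iC_i$. The map $u\mapsto uv$ is
injective, so the vectors $a_i+b_i$ with $y_i\neq0$ span $\K^3$. By (N2), so do
the vectors $a_i$ with $y_i\neq0$. Hence $D_uy\neq0$ for every $u\neq0$.

(b) Since $a_j=(1,S_{jj},T_{jj})^\top$, interpolation expresses $\pi_i$ as a
polynomial in $S,T$. Suppose $a_j=a_i$. By (N2), the cross product
\[
 (a_i+zb_i)\times(a_i+zb_j)=z\,a_i\times(b_j-b_i)+z^2\,b_i\times b_j
\]
vanishes for all $z$. The linear term gives $b_j=b_i+\eta a_i$ for some $\eta$,
and the quadratic term then gives $\eta=0$. Thus $\alpha_j=\alpha_i$.

It follows that the forms $\beta_j$ with $a_j=a_i$ are linearly independent,
since otherwise a summand could be removed from~\eqref{eq:algorithm}. Hence
$\varepsilon_i\in\pi_i(J+XJ)$. For $y\in J$, the space $\pi_i(H)$ contains
\[
 \pi_iM_z(e_1\otimes y)=(1+zZ_{ii})\,\pi_i(y-zXy).
\]
Two values of $z$ with $1+zZ_{ii}\neq0$ show that
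$\pi_i(J+XJ)\subseteq\pi_i(H)$.

(c) Let $z$ satisfy $1+zZ_{ii}\neq0$ for all $i$, and let $\rho\in N_z$. If $i$
has rank one, then $b_i=Z_{ii}a_i$ gives
\[
 (1+zZ_{ii})\,\Psi_z(\rho)_i=Z_{ii}\,M_z(\rho)_i=0.
\]
So only indices of rank two contribute to
$\rho=W\Psi_z(\rho)=\sum_i\Psi_z(\rho)_iC_i$.
\end{proof}

The next lemma involves the subspaces
\[
 \begin{aligned}
 F&=\{y\in J:Sy,Ty\in J\},&\qquad F'&=\{y\in F:Sy,Ty\in F\},\\
 P&=W^{-1}(N_0),&\qquad P^+&=P+SP+TP,
 \end{aligned}
\]
and the integers
\[
 \delta=5m-r,\qquad f=\dim F,\qquad f'=\dim F',\qquad
 \sigma=\dim P^+-\dim P.
\]

\begin{lemma}[Dimension inequalities]\label{lem:count}
We have
\[
 f\geq3\delta+\sigma,\qquad m\geq2\delta+\sigma+2f-f'.
\]
Moreover, if $f\geq2$, then $f-f'\geq2$.
\end{lemma}

\begin{remark}
The spaces $F$ and $F'$, and counts of this kind without the term $\sigma$,
underlie the bounds of \citet{tsyganov2026} and \citet{yang2026}. The last
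assertion also follows from \citet[Lemma~8]{yang2026}. The new feature is the
term $\sigma$, which shows that a nearly tight count forces $P$ to be nearly
invariant.
\end{remark}

\begin{proof}
Write $H^+=H+SH+TH$. We first show that $P^+=H^+$. By~\eqref{eq:section},
$P=H+\Psi_0(N_0)$. Let $\rho=\sum_ke_k\otimes y_k\in N_0$, so that
$\sum_kD_{e_k}y_k=0$. By~\eqref{eq:table}, $Z_uy-D_uXy\in H$ for all $u\in\K^3$
and $y\in J$. Hence, modulo $H^+$,
\[
 D_u\Psi_0(\rho)=\sum_kD_uZ_{e_k}y_k
 \equiv\sum_kD_{e_k}D_uXy_k
 \equiv\sum_kD_{e_k}Z_uy_k
 =Z_u\sum_kD_{e_k}y_k=0.
\]
Thus $P^+\subseteq H^+$, and the reverse inclusion follows from $H\subseteq P$.

Consider the linear maps
\[
 \begin{aligned}
 \Sigma(y_1,y_2,y_3)&=y_1+Sy_2+Ty_3,\\
 \partial(y_1,y_2,y_3)&=(Sy_3-Ty_2,\ Ty_1-y_3,\ y_2-Sy_1).
 \end{aligned}
\]
They satisfy $\Sigma\partial=0$, and $\ker\partial$ consists of the triples
$(y,Sy,Ty)$. Therefore $\partial(J^3)$ is a subspace of $H^3\cap\ker\Sigma$ of
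dimension $3m-f$. Since $P^+=\Sigma(H^3)$,
\[
 \dim H+\dim N_0+\sigma=\dim P^+\leq3\dim H-3m+f.
\]
Substituting $\dim H=2m-\delta$ yields
\begin{equation}\label{eq:count}
 \dim N_0+\sigma\leq m-2\delta+f.
\end{equation}
Because $M_0$ takes values in $H$, we have $\dim N_0\geq3m-\dim H=m+\delta$.
Also, $\partial(F^3)$ is a subspace of $J^3\cap\ker\Sigma\cong N_0$, so
$\dim N_0\geq3f-f'$. Inserting these two estimates into~\eqref{eq:count} gives
the two inequalities.

The last assertion is clear if $F'=\{0\}$. Otherwise take a nonzero $y\in F'$ of
minimal support. Every vector of $F'$ supported inside the support of $y$ is a
multiple of $y$. So $\Span\{y,Sy,Ty\}\subseteq F$ meets $F'$ in a space of
dimension one. By Lemma~\ref{lem:supports}(a), this span has dimension three.
\end{proof}

Every $y\in F$ and $u\in\K^3$ give an element
\[
 \gamma(u,y)=u\otimes y-e_1\otimes D_uy\in N_0.
\]
The map $\gamma$ is bilinear, $\gamma(e_1,y)=0$, and
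$\Psi_0(\gamma(u,y))=\Delta_uy$.

\begin{lemma}[Relations that hold for all $z$]\label{lem:persistent}
Let $U\subseteq\K^3$ be a subspace containing $e_1$, and put
\[
 F_U=\{y\in F:\gamma(u,y)\in N_*\text{ for all }u\in U\}.
\]
Then $N_0\cap(U\otimes F_U)=\{0\}$.
\end{lemma}

\begin{proof}
For $u\in U$ and $y\in F_U$, the identity
\[
 (D_u+zZ_u)(y-zXy)=(I+zZ)(D_uy-zXD_uy)
\]
holds for all $z$. The coefficients of $z$ give the first equation below.
Substituting it into the equality $Z_uXy=ZXD_uy$, obtained from the coefficients
of $z^2$, gives the second:
\begin{equation}\label{eq:persistent}
 XD_uy=D_uXy-\Delta_uy,\qquad\Delta_u(X+Z)y=0.
\end{equation}
Let $\rho=\sum_ku_k\otimes y_k\in N_0$ with $u_k\in U$ and $y_k\in F_U$. Apply
$X+Z$ to the relation $\sum_kD_{u_k}y_k=0$, whose terms lie in $J$. By the first
equation in~\eqref{eq:persistent},
\[
 \sum_kD_{u_k}(X+Z)y_k=\sum_k\Delta_{u_k}y_k.
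\]
Fix a coordinate $i$. If $(\Delta_u)_{ii}\neq0$ for some $u\in U$, the left-hand
side vanishes at $i$ by the second equation in~\eqref{eq:persistent}. Otherwise
the right-hand side vanishes at $i$. Thus both sides are zero, and
\[
 \Psi_0(\rho)=\sum_k\Delta_{u_k}y_k+Z\sum_kD_{u_k}y_k=0.
\]
By~\eqref{eq:section}, $\rho=0$.
\end{proof}

\section{The main theorems}

\upperthm*

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Lemma~\ref{lem:gluing} to four diagrams with the following parameters.
\[
 \begin{array}{c|ccc|cc}
 \text{field}&\nu&\tau&\kappa&m&7\tau-4\nu-2\kappa\\\hline
 \K\neq\Ftwo&9&15&0&14&69\\
 \K\neq\Ftwo&9&16&1&15&74\\
 \K\neq\Ftwo&9&17&2&16&79\\
 \Ftwo&10&18&1&17&84
 \end{array}
\]
In each diagram below, the labels at every point span $\K^2$, and every point has
at most one tie. At a point with a tie, the two equations~\eqref{eq:flow-point}
involve disjoint sets of three flags each, whereas the tie involves only two
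flags. Equations at different points share no flags. So the independence
hypothesis holds, and it remains to exclude nonzero stresses.

The triples will be copies of the lines of a configuration. Given a stress $w$,
define
\[
 w_j(p,L)=\sum_{\ell\text{ a copy of }L}g_{\ell j}\,w(p,\ell),\qquad j=1,2.
\]
By \eqref{eq:flow-triple} and~\eqref{eq:flow-point}, $w_1$ and $w_2$ are
equilibria of the configuration. The nonzero labels on the copies of each line
will be linearly independent. Hence $w_1=w_2=0$ implies that $w$ vanishes on
every triple with a nonzero label. Each tie will join triples with different
planes, so $w$ vanishes at all tied flags.

\textbf{Fourteen columns.}
In the Pappus configuration, take
\[
 L_{\px}\text{ with label }(0,1),\qquad
 L_{123}\text{ with label }(1,0),\qquad
 L_{\py}\text{ with label }(1,1).
\]
Take each of the other six lines twice, with labels $(1,0)$ and $(0,1)$. There
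are no ties. Then $w_1$ vanishes on $L_{\px}$, $w_2$ vanishes on $L_{123}$, and
$w_1-w_2$ vanishes on $L_{\py}$.

The point $\px_1$ lies on both $L_{\px}$ and $L_{123}$. By
Lemma~\ref{lem:pappus}(a), both $w_1$ and $w_2$ vanish at $\px_1$. Since
$\px_1\notin L_{\py}$, Lemma~\ref{lem:pappus}(b) gives $w_1-w_2=0$. Now $w_1$
vanishes on $L_{\px}$ and on $L_{123}$, hence also at $\py_2\notin L_{\px}$. By
Lemma~\ref{lem:pappus}(b) again, $w_1=w_2=0$. Thus $w=0$.

\textbf{Fifteen columns.}
Take each of the eight lines other than $L_{\px}$ twice, with labels $(1,0)$ and
$(0,1)$. At $\py_1$, tie the copy of $L_{\py}$ with label $(1,0)$ to the copy of
$L_{213}$ with label $(0,1)$. Both $w_1$ and $w_2$ vanish on $L_{\px}$. By the
tie and Lemma~\ref{lem:pappus}(a), both vanish at $\py_1$.
Lemma~\ref{lem:pappus}(b) gives $w_1=w_2=0$, so $w=0$.

\textbf{Sixteen columns.}
Keep these sixteen triples, discard the tie, and add a copy $\ell_*$ of $L_{\py}$
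with label $(0,0)$. At $\py_1$, tie $\ell_*$ to the copy of $L_{213}$ with label
$(1,0)$. At $\py_2$, tie $\ell_*$ to the copy of $L_{123}$ with label $(0,1)$.
Then $w_j$ vanishes on $L_{\px}$ and at $\py_j$ for $j=1,2$, so $w_1=w_2=0$. Two
flags of $\ell_*$ are tied, so $w$ also vanishes on $\ell_*$
by~\eqref{eq:flow-triple}.

\textbf{Arbitrary $m$.}
Let $\K\neq\Ftwo$ and $m=14q+s\geq3$ with $0\leq s\leq13$. If $s\notin\{1,2\}$,
split the columns of $B$ into $q$ blocks of size $14$, and use~\eqref{eq:HK} for
the remaining $s$ columns, if any. If $s\in\{1,2\}$, then $q\geq1$, and we use
$q-1$ blocks of size $14$ and one block of size $14+s$. In both cases the total
length is at most $5m-q$.

\textbf{The field with two elements.}
Here we use a different configuration. For $i,j,k\in\Ftwo^2$ with $i,k\neq0$, take
points $\px_i$, $\py_j$, $\pz_k$ of colors $1$, $2$, $3$, respectively, with
vectors $(1,i)$, $(1,j)$, $(0,k)$ in $\Ftwo^3$. These are ten points, some of
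which carry the same vector. The nine lines are
\[
 L_{i,j}=\{\px_i,\py_j,\pz_{i+j}\},\qquad i\neq0,\quad j\neq i.
\]
Two lines have the same plane exactly when their unordered pairs $\{i,j\}$ agree.
In particular, each point $\px_i$ and the point $\py_0$ lie on three lines with
distinct planes, so the proof of Lemma~\ref{lem:pappus}(a) applies at these
points.

Take every line twice, with labels $(1,0)$ and $(0,1)$. At $\py_0$, tie the copy
of one line with label $(1,0)$ to the copy of a different line with label
$(0,1)$. Let $\omega$ be either $w_1$ or $w_2$. By the tie, $\omega$ vanishes at
$\py_0$. Every other point $\py_j$ lies on just two lines, whose planes differ,
so $\omega$ vanishes there too.

Now write $\Ftwo^2=\{0,k,k',k''\}$. The lines through $\pz_k$ are $L_{k,0}$,
$L_{k',k''}$, and $L_{k'',k'}$. The last two have the same plane, which differs
from that of the first. Hence $\omega(\pz_k,L_{k,0})=0$. Summing along $L_{k,0}$
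gives $\omega(\px_k,L_{k,0})=0$, so $\omega$ vanishes at $\px_k$ for every
$k\neq0$. Thus $\omega$ vanishes at two points of every line, and $\omega=0$.
Therefore $w=0$.
\end{proof}

\lowerthm*

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Reduction.}
Rank does not increase under field extension, and \eqref{eq:HK} holds over every
field. So we may assume that $\K$ is algebraically closed and use the notation of
Section~\ref{sec:structure}. It suffices to prove
\begin{equation}\label{eq:goal}
 \delta\geq1\ \Longrightarrow\ m\geq9,
 \qquad\qquad
 \delta\geq2\ \Longrightarrow\ m\geq5\delta+6.
\end{equation}
Indeed, the first implication gives $r\geq5m$ for $m\leq8$. For $m\geq11$, the
inequality $m\geq5\delta+6$ also holds when $\delta\leq1$, and it is equivalent
to $r\geq(24m+6)/5$.

Assume $\delta\geq1$. Lemma~\ref{lem:count} gives $f\geq3\delta+\sigma\geq3$ and
\begin{equation}\label{eq:master}
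 m\geq5\delta+2\sigma+(f-f'),\qquad f-f'\geq2.
\end{equation}
This proves~\eqref{eq:goal} when $\sigma\geq2$.

\textbf{The case $\sigma=0$.}
Here $P$ is invariant and contains $H$. By Lemma~\ref{lem:supports}(b), it
contains $\varepsilon_i$ for every index $i$ of rank two. For these indices
$C_i\in N_0$, and so $C_i\in N_*$ by (N4). Lemma~\ref{lem:supports}(c) now gives
$N_0=N_*$. Therefore $F_{\K^3}=F$. By Lemma~\ref{lem:persistent}, $M_0$ is
injective on $\K^3\otimes F$. It maps this space into $J$, so
\[
 m\geq3f\geq9\delta.
\]
This implies~\eqref{eq:goal}.

\textbf{A dichotomy for $\sigma=1$.}
Now \eqref{eq:master} gives $m\geq9$. We will show that
\begin{equation}\label{eq:dichotomy}
 f'\leq3\qquad\text{or}\qquad f'\leq f/3.
\end{equation}
If $\delta\geq2$, then $f\geq7$, so either alternative gives $f-f'\geq4$. Together
with~\eqref{eq:master}, this proves~\eqref{eq:goal}. To
establish~\eqref{eq:dichotomy}, consider the linear maps
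$\bar S,\bar T:P\to P^+/P\cong\K$ induced by $S$ and $T$.

\textbf{The maps $\bar S,\bar T$ are independent.}
Choose $x\in P$ with $Sx\notin P$ and $Tx\in P$. Then $P^+=P+\K Sx$ and
$T(Sx)=S(Tx)\in P^+$. Hence $TP^+\subseteq P^+$, and by symmetry $P^+$ is
invariant. By Lemma~\ref{lem:supports}(b), the space $N^+=W(P^+)$ contains $C_i$
for every index $i$ of rank two. Its dimension is $\dim N_0+1$.

By Lemma~\ref{lem:supports}(c) and (N3), for all but finitely many $z$ the space
$N_z$ is a subspace of $N^+$ of codimension at most one. So the polynomial matrix
$M_z|_{N^+}$, which is nonzero at $z=0$, has rank one over $\K(z)$. Let
$\chi_0+z\chi_1+z^2\chi_2$ be one of its nonzero rows, where the $\chi_j$ are
linear forms on $N^+$. Every other row is a $\K(z)$-multiple of it, and $\chi_0$
vanishes on $N_0$. Consequently,
\begin{equation}\label{eq:two-forms}
 \forall\rho\in N_0,\qquad
 \chi_1(\rho)=\chi_2(\rho)=0\ \Longrightarrow\ \rho\in N_*.
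\end{equation}

Suppose $f'\geq4$, and fix a four-dimensional subspace of $F'$. For
$u=(0,s,t)^\top$, consider the four linear equations
\[
 \chi_j(\gamma(u,y))=0,\qquad\chi_j(\gamma(u,D_uy))=0,\qquad j=1,2,
\]
for $y$ in this subspace. They are well defined because $y,D_uy\in F$. Their
determinant is either zero or a homogeneous polynomial of degree six in $s,t$.
Since $\K$ is algebraically closed, the equations have a solution $y\neq0$ for
some $u\neq0$. Put $U=\Span\{e_1,u\}$. By~\eqref{eq:two-forms}, both $y$ and
$D_uy$ lie in $F_U$. Then $\gamma(u,y)$ is a nonzero element of
$N_0\cap(U\otimes F_U)$, contrary to Lemma~\ref{lem:persistent}. Thus $f'\leq3$.

\textbf{The maps $\bar S,\bar T$ are dependent.}
Here $D_uP\subseteq P$ for some nonzero $u=(0,s,t)^\top$. Hence
$P=\bigoplus_\eta P_\eta$, where $P_\eta=P\cap\ker(D_u-\eta I)$. The matrices $S$
and $T$ preserve each eigenspace of $D_u$. Since $\sigma=1$, the space $P_\eta$ is
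invariant for all $\eta$ except one value $\eta_0$. Put
$\xi=u-\eta_0e_1\neq0$.

Let $i$ have rank two and satisfy $(D_\xi)_{ii}\neq0$. Then $\eta=(D_u)_{ii}$
differs from $\eta_0$, and Lemma~\ref{lem:supports}(b) gives
\[
 \varepsilon_i\in\pi_i(H)\subseteq\pi_i(P)=\pi_i(P_\eta)\subseteq P_\eta.
\]
So $C_i\in N_0$, and $C_i\in N_*$ by (N4). For $y\in F'$ and $u'\in\K^3$, the
vector $\Delta_{u'}D_\xi y$ is supported on such indices. Therefore
\[
 \gamma(u',D_\xi y)=W(\Delta_{u'}D_\xi y)\in N_*,
\]
which means that $D_\xi F'\subseteq F_{\K^3}$.

Now suppose $y_1+Sy_2+Ty_3=0$ with $y_1,y_2,y_3\in F'$. Multiplying by $D_\xi$
shows that $\sum_ke_k\otimes D_\xi y_k\in N_0$. Lemma~\ref{lem:persistent} gives
$D_\xi y_k=0$ for each $k$, and Lemma~\ref{lem:supports}(a) gives $y_k=0$. Hence
the subspace $F'+SF'+TF'$ of $F$ has dimension $3f'$. Thus $f'\leq f/3$, and
\eqref{eq:dichotomy} is proved.
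\end{proof}

\section{Verification}

The proofs above use no computer calculation and have not been checked in a proof
assistant. The algorithms are explicit. For example, to write out the algorithm
of length $69$ over $\mathbb Q$, take $(\theta_1,\theta_2,\theta_3)=(-1,0,1)$ and
choose $14$ independent solutions of the $33$ equations \eqref{eq:flow-triple}
and~\eqref{eq:flow-point} in $45$ unknowns. The proof of Lemma~\ref{lem:gluing}
then lists $54$ products at the points and $15$ products at the triples.

\end{document}
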